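# Perfect Sampling in Hierarchical Pitman–Yor Gaussian Mixtures: a Sharp Threshold under a Planted Vector Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perfect samplers often stall on posterior distributions for which Gibbs sampling works well. We show that, under an average-case hardness hypothesis, this can be a property of the problem which no choice of sampler removes. We consider a hierarchical Pitman–Yor mixture of unit-variance Gaussians in dimension $p\to\infty$, with fixed hyperparameters, a fixed number of groups, and polynomially many observations drawn from the model. Let $m$ be the size of the largest cluster. We construct a perfect sampler which, with high probability, runs in polynomial time when $m\le(\frac12-\varepsilon)p\log p$. If a noisy one-sided planted sparse vector is hard to detect, then every perfect sampler takes superpolynomial time when $m\ge(\frac12+\varepsilon)p\log p$. So does every unbiased estimator of posterior probabilities with values in $[0,1]$. Markov chain methods remain efficient beyond this threshold. For equal group sizes, total sample size asymptotic to any multiple of $p\log p$, and prior variance at least 6, we prove unconditionally that a Gibbs sampler with split–merge moves mixes in polynomial time. It yields Glynn–Rhee estimators with polynomial cost and bounded variance.

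**Keywords:** Bayesian nonparametrics, computational threshold, hierarchical Pitman–Yor process, perfect sampling, split–merge sampler, unbiased Monte Carlo estimation.

## 1 Introduction

Posterior inference under the hierarchical Pitman–Yor process (Teh, 2006; Teh et al., 2006) relies on simulation. Bacallado et al. (2021) compared three approaches with increasingly strong guarantees: i) Gibbs sampling; ii) the unbiased estimators of Glynn and Rhee (2014); iii) perfect sampling by coupling from the past (Propp and Wilson, 1996). On data simulated from the model, the running time of their perfect sampler showed an abrupt transition, while their Gibbs sampler appeared to mix well throughout. They also suggested that unbiased estimation is the more promising of the two rigorous approaches for mixture models, where perfect samplers have been sought since Hobert et al. (1999) and Casella et al. (2002).

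These findings raise a basic question. If the data come from the model and a standard Markov chain mixes rapidly, must there be an efficient perfect sampler? We answer in the negative, under a hardness hypothesis, and we find the exact location of the transition in a Gaussian mixture model.

### 1.1 The hierarchical Pitman–Yor mixture

Fix an integer $R\ge1$ and rational parameters $\theta,\theta_0,\tau>0$ and $\beta,\beta_0\in[0,1)$. In the language of the Chinese Restaurant Franchise, there are $n$ customers. Customer $i$ belongs to restaurant $r(i)\in\{1,\dots,R\}$, and restaurant $r$ has $n_r$ customers. The model is

$$
\begin{aligned}
Y_i&=\xi_i+X_i, & X_i&\overset{iid}{\sim}N(0,I_p),\\
\xi_i\mid\mu_1,\dots,\mu_R&\overset{ind}{\sim}\mu_{r(i)}, & \mu_r\mid\mu&\overset{iid}{\sim}PY(\mu,\theta,\beta),\qquad \mu\sim PY(N(0,\tau I_p),\theta_0,\beta_0),
\end{aligned}
$$

where the noise $X$ is independent of the dishes $\xi$, and only $Y$ is observed.

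Let $z^*$ be the partition of the customers by dish, $\Pi$ its prior law, and $m$ the size of its largest block. With $\kappa=1/\tau$, the posterior of $z^*$ is

$$
\pi(z)\propto\Pi(z)\prod_{S\in z}M(S),\qquad M(S)=(1+\tau|S|)^{-p/2}\exp\Big\{\frac{|\sum_{i\in S}Y_i|^2}{2(|S|+\kappa)}\Big\}. \tag{1.1}
$$

Let $\hat z=\hat z(Y)$ be the partition into connected components of the graph which joins $i$ and $j$ when $\langle Y_i,Y_j\rangle\ge\tau p/2$.

All limits are taken as $p\to\infty$. The sizes $n_r$ are efficiently computable functions of $p$, and $n\ge2$ is bounded by a fixed power of $p$. We call the design *balanced* if $n_r=\lceil Lp\log p/R\rceil$ for all $r$ and some constant $L>0$.

### 1.2 Perfect samplers and two hardness hypotheses

A *perfect sampler* is a randomized algorithm which, for Lebesgue-almost every $Y$, stops almost surely and returns a partition with law $\pi$. It must therefore be correct whether or not the data come from the model, although we ask it to be fast only when they do.

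Real numbers are read and compared digit by digit, as far as needed. Each comparison in our algorithms either involves an independent uniform variable or holds with a wide margin on the data for which we claim efficiency. This convention thus costs only a polynomial factor, and we do not return to it.

Our lower bounds cover more than perfect samplers. Call an algorithm *reliable* if, for almost every $Y$, it returns a random $H\in[0,1]$ with

$$|\mathbb E(H\mid Y)-\pi(\hat z)|\le\epsilon_p,$$

where $\epsilon_p\to0$ does not depend on $Y$. A perfect sampler with output $Z$ gives the reliable algorithm $H=\mathbb 1(Z=\hat z)$. So does a Markov chain with a stopping rule which guarantees total variation error at most $\epsilon_p$. An unbiased estimator of posterior probabilities with values in $[0,1]$ is also reliable.

Posterior probabilities can be computed in polynomial space, so an unconditional superpolynomial lower bound would separate P from PSPACE. We use two hypotheses, one at a time. In both, a test *succeeds* if its two error probabilities are at most $1/3$ for infinitely many $p$.

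**Hypothesis PV (planted vector).** Fix $\eta\in(0,\frac12)$ and $\sigma\in(0,1)$, and let $\rho=p^{-1/2+\eta}$. Draw $u$ uniformly from the unit sphere of $\mathbb R^p$. Given $u$, consider independent copies of

$$
W=\zeta u+(I_p-uu^\top)G,\qquad \zeta=\sqrt{1-\sigma^2}\,\frac{\chi-\rho}{\sqrt{\rho(1-\rho)}}+\sigma G_0, \tag{1.2}
$$

where $\chi\sim\text{Bernoulli}(\rho)$, $G_0\sim N(0,1)$ and $G\sim N(0,I_p)$ are independent. For every such $\eta$ and $\sigma$, no polynomial-time test using $O(p\log p)$ samples succeeds in distinguishing this source from $N(0,I_p)$.

This is a noisy, one-sided version of the problem of detecting a sparse vector in a random subspace. With $N$ samples, Mao and Wein (2021) conjecture that symmetric versions are hard when $p\rho\gg\sqrt N$, which is our regime. Appendix C proves the corresponding lower bound against low-degree polynomials for (1.2).

**Hypothesis SP (sparse parity).** For every $c$ there is an integer $t\ge3$ such that no test running in time $O(p^c)$ succeeds in the following problem. It receives independent pairs $(x,y)$ with $x$ uniform on $\{\pm1\}^p$. It must decide whether $y$ is an independent fair sign, or equals $\prod_{j\in\mathcal T}x_j$ flipped with probability $1/4$, for a hidden set $\mathcal T$ of size $t$.

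This is a weak form of the usual conjecture that noisy parities on $t$ variables require time $p^{\Omega(t)}$; see Valiant (2015) for algorithms.

### 1.3 Contributions

We prove the following results, each with probability tending to one for data from the model.

i) There is a perfect sampler with polynomial expected running time when $m\le(\frac12-\varepsilon)p\log p$ (Theorem 2.4).

ii) Under Hypothesis PV, every reliable algorithm takes superpolynomial time when $m\ge(\frac12+\varepsilon)p\log p$ (Theorem 3.1). Under Hypothesis SP instead, for balanced designs, the exponent of its running time grows without bound with $m/(p\log p)$ (Theorem 3.2).

iii) For $\tau\ge6$ and every balanced design, a Gibbs sampler with random split–merge moves mixes in $n^5$ steps from any initial state (Theorem 2.3). It yields exactly unbiased estimators with polynomial cost and bounded variance (Corollary 2.5).

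In a balanced design, $m/n$ converges in law to the largest atom $\mu_{\max}$ of $R^{-1}\sum_r\mu_r$. Under Hypothesis PV the transition therefore occurs at

$$L\,\mu_{\max}=\tfrac12 .$$

The parameters $(\theta,\beta,\theta_0,\beta_0)$ enter only through the law of $\mu_{\max}$, and the probability of the hard phase tends to one as $L\to\infty$. On both sides of the transition, the posterior concentrates on the easily computed partition $\hat z$. The difficulty lies in excluding the possibility that it does not.

Göbel et al. (2024) showed that a *known* bound on the mixing time gives an efficient perfect sampler. Our results show that, under Hypothesis PV, rapid mixing on the data at hand is not enough. Bhatnagar et al. (2011) proved that diagnosing convergence is hard in the worst case, for chains described by circuits. Polynomial-time approximate sampling in finite Gaussian mixtures is studied by Mou et al. (2019) and in the recent preprint arXiv:2612.29319.

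The idea of proving hardness of certification by planting an undetectable structure is taken from Wang et al. (2016) and Bandeira et al. (2020). The closest work is Kunisky (2023), who applies it to sampling over a worst-case class of Ising models. He also reports an argument of Montanari that a spin glass free energy can be hard to certify at temperatures where it is easy to approximate. We know of no earlier sharp threshold for all perfect samplers of a well-specified posterior.

Section 2 presents the three algorithms, Section 3 proves the lower bounds, and Section 4 discusses their scope. The appendices contain the remaining proofs.

## 2 Posterior sampling from the hierarchical Pitman–Yor mixture

We first describe how the prior and the likelihood change when a block is split. For disjoint nonempty sets of customers $A$ and $B$, write $a,b$ for their sizes and $a_r,b_r$ for their sizes within restaurant $r$. Write $\bar Y_A$ for the mean of $Y$ over $A$. Put

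$$
\omega(A,B)=\prod_r\frac{a_r!\,b_r!}{(a_r+b_r+1)!},\qquad \mathcal N(z)=\prod_r\frac{n_r!}{\prod_{S\in z}n_{r,S}!},
$$

where $n_{r,S}$ counts the members of $S$ in restaurant $r$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *There is a constant $c_0$, depending only on $R$ and the hyperparameters, with the following properties.*

*(i) $\Pi(z)$ can be computed in polynomial time.*

*(ii) Given the partition of the other customers, a customer joins any specified block, or starts a new one, with prior probability at least $n^{-c_0}$.*

*(iii) If $z$ is obtained from $y$ by splitting a block into $A$ and $B$, then*
$$n^{-c_0\min(a,b)}\le\Pi(z)/\Pi(y)\le n^{c_0}\omega(A,B).$$

*(iv) If $z$ has $K$ blocks, then $n^{-c_0K}\le\Pi(z)\mathcal N(z)\le K!$.*

*(v) In a balanced design, for fixed $\gamma<1$, the probability in (ii) that a customer of restaurant $r$ joins $S$ is $n_{r,S}/n_r+o(1)$, uniformly over partitions with at most $2n^\gamma$ blocks.*

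For the likelihood, let $h=ab/(a+b+\kappa)$, so that $\min(a,b)/(2+\kappa)\le h\le\min(a,b)$. Expanding (1.1) gives

$$
\Delta(A,B):=2\log\frac{M(A\cup B)}{M(A)M(B)}=p\log(1+\tau h)-hD, \tag{2.1}
$$

$$
D=\frac{a}{a+\kappa}|\bar Y_A|^2+\frac{b}{b+\kappa}|\bar Y_B|^2-2\langle\bar Y_A,\bar Y_B\rangle .
$$

We also have

$$
\frac{ab}{a+b}|\bar Y_A-\bar Y_B|^2-2\kappa\max_i|Y_i|^2\ \le\ hD\ \le\ \frac{ab}{a+b}|\bar Y_A-\bar Y_B|^2. \tag{2.2}
$$

The upper bound is immediate. For the lower bound, note that replacing $\kappa$ by $0$ in $|\sum_{S}Y_i|^2/(|S|+\kappa)$ increases it by at most $\kappa|\bar Y_S|^2$.

Put $s_p=\sqrt p\log p$ and $h_0=\sqrt p/\log^2p$. Call $Y$ *regular* if, for all $i$ and $j$,

$$
\big|\langle Y_i,Y_j\rangle-\tau p\,\mathbb 1(i,j\text{ share a block of }\hat z)-p\,\mathbb 1(i=j)\big|\le s_p. \tag{2.3}
$$

Under the model, Bernstein's inequality shows that (2.3), with $z^*$ in place of $\hat z$, fails with probability at most $2n^2e^{-c\log^2p}$. Hence

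$$
\Pr(Y\text{ is regular and }\hat z=z^*)\to1,\qquad \mathbb E\,\pi(\hat z)=\Pr(z^*=\hat z)\to1. \tag{2.4}
$$

**Lemma 2.2.** *There is $c_1=c_1(\tau)\in(0,\frac18]$ such that the following holds for large $p$, regular $Y$ and every block $C$ of $\hat z$.*

*(a) If $A\subset C$ and $B\cap C=\emptyset$, then $\Delta(A,B)\le-4c_1p\min(a,b)$.*

*(b) If $A,B\subset C$ and $h\le h_0$, then $\Delta(A,B)\ge4c_1p$.*

*Proof.* For $A\subset C$, averaging (2.3) shows that $\frac a{a+\kappa}|\bar Y_A|^2$ is within $s_p$ of $\frac a{a+\kappa}(\tau+1/a)p=\tau p$.

In case (a) this gives $D\ge\tau p-3s_p$, so $\Delta\le-p\{\tau h-\log(1+\tau h)\}+3hs_p$. Since $h\ge1/(2+\kappa)$, the expression in braces is at least a positive constant times $h$.

In case (b) we have $|D|\le4s_p$, so $\Delta\ge p\log(1+\tau/(2+\kappa))-4p/\log p$. ∎

### 2.1 Gibbs sampling with split–merge moves

Let $P_i$ be the collapsed Gibbs update, which resamples the block of customer $i$ from $\pi$ given the partition of the others (Neal, 2000). Define a proposal kernel $Q$ which makes one of two moves, each with probability $1/2$:

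1. Merge a uniformly chosen pair of blocks.
2. Choose a block uniformly, and draw $U_1,\dots,U_R$ independently and uniformly on $(0,1)$. Send each member $i$ of the block to a new block, independently, with probability $U_{r(i)}$.

If the move is impossible or leaves a part empty, the partition is unchanged. Such random splits, which ignore the data, appear in Green and Richardson (2001), Jain and Neal (2004) and Nobile and Fearnside (2007).

Suppose that $y$ is obtained from $z$ by merging $A$ and $B$. Then $Q(z,y)\ge n^{-2}$ and $Q(y,z)\ge\omega(A,B)/n$. By Lemma 2.1(iii), for large $p$,

$$
\Delta(A,B)\ge4c_1p\quad\Longrightarrow\quad\pi(z)\le e^{-c_1p}\pi(y)Q(y,z). \tag{2.5}
$$

Let $P_Q$ be the Metropolis–Hastings kernel with proposal $Q$, and set

$$P=\frac1{2n}\sum_iP_i+\frac12P_Q .$$

For every data set, $P$ is irreducible, aperiodic and reversible with respect to $\pi$. Each step takes polynomial time.

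**Theorem 2.3.** *Let $\tau\ge6$, and let the design be balanced, with any $L>0$. There is $c>0$ such that, with probability tending to one under the model, the spectral gap of $P$ is at least $c/(pn^2)$ and*

$$\max_z\|P^{n^5}(z,\cdot)-\pi\|_{TV}\le e^{-np}.$$

The proof is in Appendix B. Merges remove small spurious clusters quickly. When $L$ is large, however, a true cluster can be cut into large pieces whose merger is almost always rejected. We treat these partitions with Stein's identity, which shows that the Gibbs updates have a drift given by a Fisher information.

### 2.2 Perfect sampler

For a block $C$, let $\lambda(C)$ be the largest eigenvalue of $\sum_{i\in C}(Y_i-\bar Y_C)(Y_i-\bar Y_C)^\top$. We say that *the certificate holds* if $p$ exceeds a sufficiently large constant, $Y$ is regular, and

$$
\lambda(C)\le p\big(\tfrac12\log p-3\log\log p\big)\qquad\text{for all }C\in\hat z. \tag{2.6}
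$$

This can be checked in polynomial time.

Assign to each $z\ne\hat z$ a *parent* $\phi(z)$, making all choices by a fixed ordering. If some $S\in z$ meets a block $C\in\hat z$ without being contained in it, split $S$ into $S\cap C$ and $S\setminus C$. Otherwise $z$ strictly refines $\hat z$, and we merge two of its blocks which lie in the same block of $\hat z$.

When the certificate holds, this map defines a tree rooted at $\hat z$, and Algorithm 1 performs rejection sampling along its branches. The construction combines reverse search (Avis and Fukuda, 1996) with the sampling method of Jerrum et al. (1986).

> **Algorithm 1** Perfect sampler for the mixture posterior.
>
> 1. Compute $\hat z$. If the certificate fails, sample from $\pi$ by enumeration and stop.
> 2. Set $y\leftarrow\hat z$.
> 3. With probability $1/2$, return $y$.
> 4. Draw $z\sim Q(y,\cdot)$. If $z=\hat z$ or $\phi(z)\ne y$, go to Line 2.
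> 5. With probability $2\pi(z)/\{\pi(y)Q(y,z)\}$, set $y\leftarrow z$ and go to Line 3. Otherwise go to Line 2.

**Theorem 2.4.** *Algorithm 1 is a perfect sampler. When the certificate holds, Line 3 is executed twice on average and the expected running time is polynomial. Under the model, for every $\varepsilon>0$,*

$$\Pr\big(m\le(\tfrac12-\varepsilon)p\log p\ \text{ and the certificate fails}\big)\to0.$$

*Proof.* Suppose that the certificate holds. We claim that

$$
\pi(z)\le e^{-c_1p}\,\pi(\phi(z))\,Q(\phi(z),z)\qquad\text{for all }z\ne\hat z. \tag{2.7}
$$

If $\phi$ splits a block into $A$ and $B$, then Lemmas 2.1(iii) and 2.2(a) give

$$\pi(z)/\pi(\phi(z))\le(n^{c_0}e^{-2c_1p})^{\min(a,b)}.$$

Since $Q(\phi(z),z)\ge n^{-2}$, the claim follows in this case.

If $\phi$ merges $A,B\subset C$, then by (2.5) it suffices to show that $\Delta(A,B)\ge4c_1p$. For $h\le h_0$ this is Lemma 2.2(b). For $h>h_0$, observe that $\sqrt{ab/(a+b)}\,(\mathbb 1_A/a-\mathbb 1_B/b)$ is a unit vector whose entries sum to zero. Thus (2.2) gives $hD\le\lambda(C)$, and

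$$\Delta(A,B)\ge p\log(\tau h_0)-\lambda(C)\ge p(\log\log p+\log\tau)\ge4c_1p.$$

This proves (2.7).

By (2.7), the number in Line 5 is at most one. Moreover $\pi(\phi(z))>\pi(z)$, so iterating $\phi$ leads from every partition to $\hat z$. Call the run between two visits to Line 2 an attempt. An attempt which has reached $\phi(z)$ moves next to $z$ with probability

$$\frac12\,Q(\phi(z),z)\,\frac{2\pi(z)}{\pi(\phi(z))Q(\phi(z),z)}=\frac{\pi(z)}{\pi(\phi(z))}.$$

Hence each attempt returns $z$ with probability $\pi(z)/(2\pi(\hat z))$, and the output has law $\pi$. The number of executions of Line 3 is geometric with mean two. Each line takes polynomial time by Lemma 2.1(i).

For the last assertion, recall that a $k\times p$ standard Gaussian matrix has norm at most $\sqrt k+2\sqrt p$ with probability at least $1-e^{-p/2}$. By (2.4) and a union bound, with probability tending to one, $Y$ is regular and $\lambda(C)\le(\sqrt m+2\sqrt p)^2$ for all $C\in\hat z$. This implies (2.6) when $m\le(\frac12-\varepsilon)p\log p$. ∎

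### 2.3 Unbiased estimation through coupled chains

Start two copies $(Z_t)$ and $(Z'_t)$ of the chain $P$ at the same partition. Run them independently until $T=\min\{t\ge1:Z_t=Z'_{t-1}\}$, and keep $Z_t=Z'_{t-1}$ afterwards. For a function $F$ with values in $[0,1]$, consider the Glynn–Rhee estimator in the form of Jacob et al. (2020),

$$\hat F=F(Z_k)+\sum_{t>k}\{F(Z_t)-F(Z'_{t-1})\},\qquad k=n^6 .$$

**Corollary 2.5.** *For every data set, $\hat F$ is unbiased for the posterior mean of $F$. Under the assumptions of Theorem 2.3, with probability tending to one, the data are such that:*

*(i) $\hat F$ requires $O(n^6)$ transitions on average and has variance at most $\frac14+o(1)$;*

*(ii) for every representation of $P$ by independent random maps, the composition of $n^7$ maps is constant with probability $1-o(1)$.*

*Proof.* The chain is finite, irreducible and aperiodic, so $\mathbb ET<\infty$. We may therefore take expectations term by term, and the sum telescopes to $\lim_t\mathbb EF(Z_t)$.

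By Theorem 2.3 and (2.4), a chain started anywhere is at $\hat z$ after $n^5$ steps with probability at least $3/4$. Two chains, however coupled, then coincide with probability at least $1/2$. Thus $\Pr(T>1+jn^5)\le2^{-j}$, and $\hat F-F(Z_k)$ has second moment $O(n^{10}2^{-n})$. This proves (i).

There are at most $n^n$ partitions. By the same argument and a union bound, a composition of $jn^5$ maps is nonconstant with probability at most $n^n2^{-j}$. Taking $j=n^2$ proves (ii). ∎

## 3 Lower bounds on the running time

**Theorem 3.1.** *Assume Hypothesis PV. For every reliable algorithm, and all $\varepsilon,c>0$, under the model,*

$$\Pr\big(m\ge(\tfrac12+\varepsilon)p\log p\ \text{ and the algorithm stops within }p^c\text{ steps}\big)\to0.$$

**Theorem 3.2.** *Assume Hypothesis SP. For every $c>0$ there is a constant $L_c$ such that, for every balanced design and every reliable algorithm, under the model,*

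$$\Pr\big(m\ge L_c\,p\log p\ \text{ and the algorithm stops within }p^c\text{ steps}\big)\to0.$$

### 3.1 From a reliable algorithm to a test

Let $N$ be the lower bound on $m$ in the theorem being proved, rounded up. Suppose that the probability in that theorem is at least $\delta>0$ for infinitely many $p$. Given a source of vectors in $\mathbb R^p$, define a *trial* as follows.

1. Draw $z^*$ and the dishes $\xi$ from the prior. Reject if $m<N$.
2. Let $C$ be a largest block of $z^*$. Take the noise $X_i$ from the source for a specified subset of $C$, and from $N(0,I_p)$ for all other customers.
3. Run the algorithm on $Y=\xi+X$ for $p^c$ steps. Accept if $\hat z=z^*$ and it has returned $H\ge1/2$.

If the source is $N(0,I_p)$, the data follow the model. Then $\mathbb E(1-H)\to0$ by (2.4), so the trial accepts with probability at least $\delta-o(1)$ for those $p$.

For any source with a density, reliability and Markov's inequality bound the acceptance probability by

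$$2\,\mathbb E[\pi(z^*)\mathbb 1(m\ge N)]+2\epsilon_p. \tag{3.1}$$

We will show that (3.1) tends to zero for a planted source. Run a fixed number $k$ of trials, with $(1-\delta/2)^k\le1/3$, and declare the source Gaussian if any trial accepts. This test succeeds. Its running time is polynomial, and in a balanced design the exponent depends only on $c$.

Both planted sources have mean zero and identity covariance given their hidden parameter, and both give $\max_i|Y_i|^2=O_P(p)$. In particular $m|\bar X_C|^2=O_P(p)$. For a nonempty proper subset $A\subset C$, put $B=C\setminus A$, and let $z^A$ be the partition obtained from $z^*$ by splitting $C$ into $A$ and $B$. Since

$$\frac{ab}{a+b}|\bar Y_A-\bar Y_B|^2=a|\bar X_A|^2+b|\bar X_B|^2-m|\bar X_C|^2,$$

equations (2.1) and (2.2) give

$$
\frac{\pi(z^A)}{\pi(z^*)}\ge\frac{\Pi(z^A)}{\Pi(z^*)}\exp\Big\{\frac a2|\bar X_A|^2-\frac p2\log(1+\tau a)-O_P(p)\Big\}, \tag{3.2}
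$$

where the error term does not depend on $A$.

### 3.2 Proof of Theorem 3.1

Choose $\eta$ and $\sigma$ so small that

$$(1-\sigma^2)(\tfrac12+\varepsilon)>\tfrac12+\eta. \tag{3.3}$$

Use the source for $N$ members of $C$, so that the test needs $O(p\log p)$ samples. Suppose that the source is (1.2), and let $A$ be the set of these customers with $\chi=1$. Then

$$a=(1+o_P(1))\rho N=p^{1/2+\eta+o_P(1)},\qquad\langle\bar X_A,u\rangle^2=(1+o_P(1))\frac{1-\sigma^2}{\rho}.$$

It follows that

$$a|\bar X_A|^2\ge\big\{(1-\sigma^2)(\tfrac12+\varepsilon)-o_P(1)\big\}p\log p,\qquad p\log(1+\tau a)=\big(\tfrac12+\eta+o_P(1)\big)p\log p .$$

By Lemma 2.1(iii), the prior ratio in (3.2) is at least $n^{-c_0a}=e^{-o_P(p)}$. By (3.3), the right side of (3.2) tends to infinity in probability on $\{m\ge N\}$. Hence (3.1) tends to zero, which contradicts Hypothesis PV. ∎

The proof explains the constant $\frac12$. A hidden cluster can carry almost all of the variance of $C$ in one direction, and so gain about $m/2$ in log-likelihood. It must have at least about $\sqrt p$ members to escape the check (2.3), so its centre costs about $\frac p2\log\sqrt p$. The gain and the cost balance at $m=\frac12p\log p$.

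One may instead assume the symmetric analogue of Hypothesis PV, with a Bernoulli–Rademacher variable in place of the centred Bernoulli variable. Taking $A$ to be the set of positive entries, the same proof gives Theorem 3.1 with $1+\varepsilon$ in place of $\frac12+\varepsilon$.

### 3.3 Proof of Theorem 3.2

Choose $t$ from Hypothesis SP for the exponent of the test in Section 3.1. Keep the pairs $(x,y)$ with $y=1$, and set $W_j=x_j|G_j|$ with fresh standard Gaussian variables $G_j$. For fair labels, $W\sim N(0,I_p)$. For a noisy parity, $W$ has density $1+\frac12\prod_{j\in\mathcal T}\operatorname{sign}(W_j)$ with respect to $N(0,I_p)$. Use this source for all members of $C$.

In the parity case, let $v=\mathbb 1_{\mathcal T}$ and $\ell(x)=e^{\langle v,x\rangle-t/2}$. With $\Phi$ the standard normal distribution function,

$$\mathbb E\,\ell(W)=1+\tfrac12(2\Phi(1)-1)^t>1.$$

Differentiating at $w=0$ shows that there is $w\in(0,1)$, depending only on $t$, such that

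$$\gamma_t:=\mathbb E\log(1-w+w\ell(W))>0.$$

The expected number of tables is $O(n^\beta+\log n)$ (Pitman, 2006). Hence the number $K$ of blocks of $z^*$ satisfies $K\log n=o_P(p)$. Lemma 2.1(iv) gives, uniformly in $A$,

$$\frac{\Pi(z^A)}{\Pi(z^*)}\ge e^{-o_P(p)}\prod_r\binom{a_r+b_r}{a_r}^{-1}\ge e^{-o_P(p)}w^a(1-w)^b .$$

Also $\frac a2|\bar X_A|^2\ge\sum_{i\in A}\log\ell(X_i)$, because $|\bar X_A-v|^2\ge0$. Summing (3.2) over $A$, which counts each split twice, we obtain

$$\frac2{\pi(z^*)}\ge e^{-(\frac12+o_P(1))p\log p}\Big\{\prod_{i\in C}(1-w+w\ell(X_i))-(1-w)^m-w^m\prod_{i\in C}\ell(X_i)\Big\}.$$

Since $\mathbb E\log\ell(W)=-t/2$, the law of large numbers shows that the expression in braces is $e^{(\gamma_t+o_P(1))m}$. With $L_c=1/\gamma_t$, the bound (3.1) tends to zero, which contradicts Hypothesis SP. ∎

## 4 Conclusions

Under Hypothesis PV, perfect sampling in this model has a sharp computational threshold. For balanced designs with $\tau\ge6$, the threshold lies strictly inside the region where Gibbs sampling with split–merge moves and unbiased estimation are efficient. By Corollary 2.5, coupling from the past still coalesces in polynomial time beyond the threshold. What becomes intractable is verifying that it has done so.

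Likewise, the Glynn–Rhee estimator lies in $[0,1]$ with overwhelming probability, but no efficient unbiased estimator can be guaranteed to do so. This is a computational counterpart of the impossibility results of Jacob and Thiery (2015).

The proofs use the prior only through Lemma 2.1 and the growth of the number of blocks. They therefore also cover ordinary Dirichlet and Pitman–Yor mixtures, for which Lemma 2.1 follows in the same way from the Ewens–Pitman formula.

Our lower bounds are conditional, and they rely on latent dishes in high dimension. They do not account for the particular transition in $\beta$ reported by Bacallado et al. (2021), where the dishes are observed. The corresponding threshold for mixtures with unknown covariance matrices remains open.

## Appendix A: Proof of Lemma 2.1

Write $(x)_{j\uparrow a}=\prod_{l=0}^{j-1}(x+la)$ and $(x)_j=(x)_{j\uparrow1}$. Let $k_{r,S}$ be the number of tables in restaurant $r$ serving the dish of block $S$, with dots denoting sums. If $z$ has $K$ blocks, then by Bacallado et al. (2021, equation (2.1)),

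$$
\Pi(z)=\sum_{(k_{r,S})}\frac{(\theta_0)_{K\uparrow\beta_0}\prod_r(\theta)_{k_{r,\cdot}\uparrow\beta}}{(\theta_0)_{k_{\cdot,\cdot}}\prod_r(\theta)_{n_r}}\prod_{S\in z}\Big\{(1-\beta_0)_{k_{\cdot,S}-1}\prod_rf(n_{r,S},k_{r,S})\Big\}. \tag{A.1}
$$

Here $f(0,k)=\mathbb 1(k=0)$ and $f(j+1,k)=f(j,k-1)+(j-k\beta)f(j,k)$.

(i) The first factor in (A.1) depends only on the $R$ totals $k_{r,\cdot}$. The sum can therefore be evaluated by multiplying $K$ polynomials in $R$ variables, with at most $(n+1)^R$ coefficients at each stage.

(ii) Whatever the seating of the others, a customer opens a new table with probability at least $\theta/(\theta+n)$. That table receives a specified existing dish, or a new one, with probability at least $\min(\theta_0,1-\beta_0)/(\theta_0+n)$.

(iii) For the lower bound, use exchangeability to seat the smaller of $A$ and $B$ last. The restriction of $y$ to the other customers has probability at least $\Pi(y)$. Now apply the bound in (ii) to each remaining customer.

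For the upper bound, let $y$ have $K$ blocks, and let $E$ be the event that $z^*$ is obtained from $y$ by splitting $S=A\cup B$ in two. Both $E$ and $\{z^*=y\}$ require each block of $y$ to be a union of tables. Condition on such a seating, with $k$ tables in $S$. If $k=1$, then $E$ is impossible. Otherwise the ratio of the conditional probabilities of the two events is

$$\frac{\theta_0+K\beta_0}{2(1-\beta_0)_{k-1}}\sum_{l=1}^{k-1}\binom kl(1-\beta_0)_{l-1}(1-\beta_0)_{k-l-1}\le\frac{(\theta_0+n)\,k!}{2(1-\beta_0)(k-2)!}.$$

Thus $\Pr(E)=O(n^3)\,\Pi(y)$. Permuting the members of $S$ within restaurants produces at least $\frac12\prod_r\binom{a_r+b_r}{a_r}$ partitions in $E$, each of probability $\Pi(z)$. The bound follows.

(iv) The orbit of $z$ under permutations within restaurants has at least $\mathcal N(z)/K!$ elements, each of probability $\Pi(z)$. This gives the upper bound.

For the lower bound, keep only the term $k_{r,S}=\mathbb 1(n_{r,S}>0)$ in (A.1). We have $f(j,1)=(1-\beta)_{j-1}\ge(1-\beta)j!/n^2$ and $(\theta)_{n_r}\le n^{O(1)}n_r!$. The remaining factors contribute at least $n^{-O(K)}$.

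(v) Let $y$ be the partition of the other customers. The probability in question is the conditional mean, given $y$, of the mass that $\mu_r$ assigns to the dish of $S$.

Fix $\epsilon>0$. Let $E$ be the event that, for some dish, its $\mu_r$-mass and its relative frequency among the other customers of restaurant $r$ differ by more than $\epsilon$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on $\mu_r$, gives $\Pr(E)\le2e^{-(n_r-1)\epsilon^2/2}$.

The event $E$ is invariant under permutations within restaurants, so conditioning on $y$ is equivalent to conditioning on its orbit. By (iv), that orbit has probability at least $n^{-2(c_0+1)n^\gamma}=e^{-o(n)}$. Hence $\Pr(E\mid y)\to0$ uniformly in $y$. ∎

## Appendix B: Proof of Theorem 2.3

Constants may depend on $L$, $R$ and the hyperparameters. Note that $p/n\to0$. Fix $\gamma\in(\beta,1)$. With probability tending to one, $Y$ is regular, $\hat z=z^*$ has at most $n^\gamma$ blocks, and

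$$
\max_i|X_i|^2\le2p,\qquad\max_i|\xi_i|^2\le2\tau p,\qquad\sum_i\langle v,X_i\rangle^2\le4n|v|^2\ \text{ for all }v, \tag{B.1}
$$

$$
|\bar X_S|^2\le\frac{2p}{|S|}+9\log\frac{en}{|S|}\qquad\text{for all nonempty }S. \tag{B.2}
$$

The bounds (B.1) are standard Gaussian estimates. For (B.2), use $\Pr(\chi^2_p>2p+3x)\le e^{-x}$ with $x=3s\log(en/s)$, and take a union bound over the at most $(en/s)^s$ sets of each size $s$. We work on these events.

### B.1 Stable and unstable partitions

Call $z$ *unstable* if there is a partition $y$ of one of two kinds:

1. $y$ is obtained by moving one customer, and $\pi(z)\le e^{-c_1p}\pi(y)$;
2. $y$ is obtained by merging two blocks, and $\pi(z)\le e^{-c_1p}\pi(y)Q(y,z)$.

Otherwise call $z$ *stable*. For each unstable $z$, fix such a partition $y=\varphi(z)$. If it is of the first kind, take it to be the most probable partition reachable by moving one customer. If it is of the second kind, the merge is accepted whenever it is proposed. Hence

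$$
P(z,\varphi(z))\ge\frac1{2n^2},\qquad\sum_{z:\,\varphi(z)=y}\pi(z)\le2n^2e^{-c_1p}\pi(y). \tag{B.3}
$$

**Lemma B.1.** *There is a constant $\alpha>0$ such that, for large $p$, every stable $z\ne z^*$ has the following properties. It refines $z^*$. Each of its blocks which is not a block of $z^*$ has at least $\alpha n$ members. One such block $S$ satisfies $|\bar X_S|^2\ge1/(4L)$.*

*Proof.* Define $V(S)=\min_x\{\sum_{i\in S}|Y_i-x|^2+\kappa|x|^2\}$, so that

$$2\log M(S)=\sum_{i\in S}|Y_i|^2-V(S)-p\log(1+\tau|S|).$$

Suppose that $S\in z$ contains customers $i$ and $j$ from different blocks of $z^*$. Then $|Y_i-Y_j|^2\ge2(1+\tau)p-4s_p$. So one of them, say $i$, is at squared distance at least $(1+\tau)p/2-s_p$ from the minimizer in $V(S)$. The difference $V(S)-V(S\setminus\{i\})$ is at least this large. Moreover $V(\{i\})=|Y_i|^2/(1+\tau)\le p+s_p$. Since $\tau\ge6$,

$$-\Delta(\{i\},S\setminus\{i\})\ge p\Big\{\frac{1+\tau}2-1-\log(1+\tau)\Big\}-2s_p\ge\frac p2 .$$

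By Lemma 2.1(iii), moving $i$ to a new block shows that $z$ is unstable. Hence a stable partition refines $z^*$.

Now let $A,B\in z$ lie in the same block of $z^*$, with $a\le b$. Stability and (2.5) give $\Delta(A,B)<4c_1p$, so $h>h_0$ by Lemma 2.2(b). By (2.1) and (2.2),

$$\frac{ab}{a+b}|\bar X_A-\bar X_B|^2\ge p\log(\tau h_0)-4c_1p\ge\frac n{4L}.$$

The right side of (B.2) decreases in $|S|$, so the left side above is at most $8p+36a\log(en/a)$. This forces $a\ge\alpha n$ for some $\alpha=\alpha(L)>0$. Finally, $ab/(a+b)\le n/4$ gives $|\bar X_A-\bar X_B|^2\ge1/L$, and the last assertion follows. ∎

### B.2 The drift at a stable partition

For a probability vector $w=(w_1,\dots,w_K)$ and vectors $v_1,\dots,v_K\in\mathbb R^p$, define

$$
\Lambda(x)=\sum_jw_je^{\langle v_j,x\rangle-|v_j|^2/2},\qquad q_j(x)=\frac{w_je^{\langle v_j,x\rangle-|v_j|^2/2}}{\Lambda(x)},
$$

$$
g_{w,v}(x)=\sum_jq_j(x)\big(|v_j|^2-\langle v_j,x\rangle\big).
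$$

The vector field $\bar v=\sum_jq_jv_j=\nabla\log\Lambda$ has divergence $\sum_jq_j|v_j|^2-|\bar v|^2$. For $G\sim N(0,I_p)$, Stein's identity $\mathbb E\langle\bar v(G),G\rangle=\mathbb E\operatorname{div}\bar v(G)$ therefore gives

$$J(w,v):=\mathbb E\,g_{w,v}(G)=\mathbb E|\nabla\log\Lambda(G)|^2\ge0.$$

If $J=0$, then $\Lambda$ is constant. This means that $\sum_jw_jN(v_j,I_p)=N(0,I_p)$, and so $\sum_jw_j|v_j|^2=0$.

From now on, restrict to $K\le1/\alpha$ and $|v_j|\le2/\sqrt\alpha$. The function $J$ is continuous, and by rotation invariance it can be computed in $\mathbb R^K$. By compactness there is $J_0>0$, independent of $p$, such that

$$
J(w,v)\ge J_0\qquad\text{whenever}\qquad\sum_jw_j|v_j|^2\ge\frac{\alpha}{4LR}. \tag{B.4}
$$

Call a block $C\in z^*$ *large* if $|C|\ge\alpha n$, and let $C_r$ be its part in restaurant $r$. For each large $C$ and each nonempty $C_r$, we claim that

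$$
\sup_{w,v}\Big|\sum_{i\in C_r}\{g_{w,v}(X_i)-J(w,v)\}\Big|=o_P(n), \tag{B.5}
$$

where the entries of $w$ range over multiples of $1/|C_r|$.

To see this, condition on $z^*$ and fix $\epsilon>0$. Since $|g_{w,v}(x)|\le4/\alpha+\sum_j|\langle v_j,x\rangle|$, the summands are independent and uniformly sub-Gaussian. For fixed $(w,v)$, a deviation of $\epsilon n$ has probability at most $2e^{-c\epsilon^2n}$. The choices of $w$, together with an $\epsilon$-net for each $v_j$, number $e^{O(p)}=e^{o(n)}$, so a union bound applies.

It remains to pass from the net to all $v$. As a function of the variables $\langle v_j,x\rangle$ and $|v_j|^2$, the function $g_{w,v}(x)$ has gradient $O(1+\sum_j|\langle v_j,x\rangle|)$, uniformly in $w$. By the Cauchy–Schwarz inequality and (B.1), moving each $v_j$ by at most $\epsilon$ changes $\sum_ig_{w,v}(X_i)$ by $O(\epsilon n)$. Likewise it changes $J$ by $O(\epsilon)$. This proves (B.5).

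For any partition $z$, let $S$ be the block containing $i$, and put

$$\psi_i(z)=|\bar X_S|^2-\langle\bar X_S,X_i\rangle .$$

Then $|\psi_i|\le4p$, and the $\psi_i(z)$ sum to zero over each block of $z$. Let $\mathcal L$ be the union of the large blocks of $z^*$, and define

$$\Psi=\frac1n\sum_{i\in\mathcal L}(P_i\psi_i-\psi_i),\qquad\text{so that }|\Psi|\le8p.$$

**Lemma B.2.** *There is a constant $\delta>0$ such that, with probability tending to one, $\Psi(z)\ge\delta$ for every stable $z\ne z^*$.*

*Proof.* All estimates below are uniform over such $z$. Let $C$ be large, and let $S_1,\dots,S_K$ be the blocks of $z$ inside it. By Lemma B.1 each has at least $\alpha n$ members, so $K\le1/\alpha$. Put $v_j=\bar X_{S_j}$, so that $|v_j|\le2/\sqrt\alpha$ by (B.1). Put $w^r_j=|S_j\cap C_r|/|C_r|$.

Take $i\in C_r$. The update $P_i$ weights a block $S$ of the other customers by its prior predictive probability times $e^{\Delta(\{i\},S)/2}$. It weights a new block by its prior predictive probability alone. By Lemmas 2.1(ii) and 2.2, customer $i$ joins one of the sets $S_j\setminus\{i\}$, except with probability at most $n^{c_0}e^{-2c_1p}$.

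For $S=S_j\setminus\{i\}$, the factor $e^{\Delta(\{i\},S)/2}$ is proportional to the Gaussian density at $Y_i$ with mean $\sum_{l\in S}Y_l/(|S|+\kappa)$ and covariance $(1+1/(|S|+\kappa))I_p$. This mean is within $O(\sqrt p/n)$ of $\xi_i+v_j$. Up to a term which does not depend on $j$, the logarithm of the density is therefore

$$\langle v_j,X_i\rangle-\tfrac12|v_j|^2+O(p/n).$$

If $i$ joins this block, the new value of $\psi_i$ is $|v_j|^2-\langle v_j,X_i\rangle+O(p/n)$. Since $z$ has at most $n^\gamma+1/\alpha$ blocks, Lemma 2.1(v) shows that the prior predictive probability is $|S_j\cap C_r|/n_r+o(1)$.

Fix $\epsilon\in(0,1)$. If $|C_r|\ge\epsilon n$ and $\max_j|\langle v_j,X_i\rangle|\le1/\epsilon$, these estimates give

$$P_i\psi_i(z)=g_{w^r,v}(X_i)+o(1).$$

By (B.1), only $O(\epsilon n)$ members of $C$ violate one of the two conditions. For them, both $P_i\psi_i(z)$ and $g_{w^r,v}(X_i)$ are $O(1+\max_j|\langle v_j,X_i\rangle|)$. Their total contribution is thus $O(\sqrt\epsilon\,n)$, by the Cauchy–Schwarz inequality and (B.1).

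Since $\epsilon$ is arbitrary and $\sum_{i\in C}\psi_i(z)=0$, equation (B.5) yields

$$\Psi(z)=\frac1n\sum_{C\text{ large}}\ \sum_{r:\,C_r\ne\emptyset}|C_r|\,J(w^r,v)+o_P(1),$$

where $w^r$ and $v$ depend on $C$. Every term of the sum is nonnegative.

By Lemma B.1, some block $S_j$ has $|v_j|^2\ge1/(4L)$, and it has at least $\alpha n/R$ members in some restaurant $r$. Then $|C_r|\ge\alpha n/R$ and $w^r_j\ge\alpha/R$. By (B.4), we may take $\delta=\alpha J_0/(2R)$. ∎

### B.3 The spectral gap

We use (B.3) as in the path argument of Yang et al. (2016). We convert the drift into a bound on the Dirichlet form by summation by parts, in the spirit of Liu et al. (2024).

Norms and inner products are now those of $L^2(\pi)$. Let $\mathcal E$ and $\mathcal E_i$ be the Dirichlet forms of $P$ and $P_i$, so that $n^{-1}\sum_i\mathcal E_i\le2\mathcal E$. Take a function $F$ with $F(z^*)=0$, and put

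$$U=\sum_{z\text{ unstable}}\pi(z)F(z)^2 .$$

Since $F(z)^2\le2\{F(z)-F(\varphi(z))\}^2+2F(\varphi(z))^2$, equation (B.3) gives

$$
U\le8n^2\mathcal E(F)+4n^2e^{-c_1p}\|F\|^2. \tag{B.6}
$$

By reversibility and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\langle F^2,P_i\psi_i-\psi_i\rangle&=-\frac12\sum_{z,y}\pi(z)P_i(z,y)\{F(z)^2-F(y)^2\}\{\psi_i(z)-\psi_i(y)\}\\
&\le8\sqrt2\,p\,\|F\|\,\mathcal E_i(F)^{1/2}.
\end{aligned}
$$

Summing over $i\in\mathcal L$, dividing by $n$ and using Lemma B.2, we obtain

$$\delta\|F\|^2-(8p+\delta)U\le\langle F^2,\Psi\rangle\le16p\,\|F\|\,\mathcal E(F)^{1/2}\le\frac\delta2\|F\|^2+\frac{128p^2}{\delta}\mathcal E(F).$$

Together with (B.6), this gives $\|F\|^2=O(pn^2)\,\mathcal E(F)$. Applying it to $F-F(z^*)$ for arbitrary $F$ proves the bound on the spectral gap.

The $P_i$ are projections, so every eigenvalue of $P$ is at least $-1/2$. By Lemma 2.1(iv) and (1.1), $\min_z\pi(z)\ge e^{-O(np)}$. The standard spectral bound for reversible chains (Levin and Peres, 2017, Chapter 12) now gives

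$$\|P^t(z,\cdot)-\pi\|_{TV}\le\exp\{O(np)-ct/(pn^2)\}.$$

Since $n/p\to\infty$, the right side is at most $e^{-np}$ when $t=n^5$ and $p$ is large. ∎

## Appendix C: Evidence for Hypothesis PV

The following statement supports the hypothesis. It is not used in the proofs above.

**Proposition C.1.** *Consider $N=O(p\log p)$ samples. Let $\mathbb E_1$ and $\mathbb E_0$ denote expectation under (1.2) and under $N(0,I_p)$. Uniformly over polynomials $F$ of the samples of degree at most $d\le p^{\eta/2}$,*

$$|\mathbb E_1F-\mathbb E_0F|\le o(1)\sqrt{\operatorname{Var}_0F}.$$

*Proof.* Let $H_k$ be the orthonormal Hermite polynomials, and put $\hat\zeta_k=\mathbb EH_k(\zeta)$. For unit vectors $u,u'$, the Gaussian inner product of $H_k(\langle u,\cdot\rangle)$ and $H_l(\langle u',\cdot\rangle)$ is $\mathbb 1(k=l)\langle u,u'\rangle^k$. Hence, as in Mao and Wein (2021), the projection of the likelihood ratio onto polynomials of degree at most $d$ has squared norm

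$$\sum_{k_1+\dots+k_N\le d}\mathbb E\langle u,u'\rangle^{k_1+\dots+k_N}\prod_i\hat\zeta_{k_i}^2\ \le\ \Big\{\sum_{k\ge0}\hat\zeta_k^2\,(d/p)^{k/2}\Big\}^N.$$

Here $u'$ is an independent copy of $u$, and we used $0\le\mathbb E\langle u,u'\rangle^j\le(j/p)^{j/2}$. It suffices to show that the right side is $1+o(1)$.

We have $\hat\zeta_0=1$ and $\hat\zeta_1=\hat\zeta_2=0$. Let $\tilde\chi$ be the standardized Bernoulli variable in (1.2). Then $\hat\zeta_k=(1-\sigma^2)^{k/2}\,\mathbb EH_k(\tilde\chi)$, and $\mathbb E|\tilde\chi|^k\le\rho^{1-k/2}$ for $k\ge2$. The identity $\sqrt{k!}\,H_k(x)=\mathbb E(x+\mathrm iG_0)^k$ gives, for $k\ge3$,

$$\hat\zeta_k^2\le\frac{(\|\tilde\chi\|_k+\sqrt k)^{2k}}{k!}\le(4e)^k\rho^{2-k}.$$

Put $x=4e\sqrt{d/p}/\rho=O(p^{-3\eta/4})$. The squared norm is at most $\exp\{O(N\rho^2x^3)\}=\exp\{O(p^{-\eta/4}\log p)\}$, as required. ∎
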